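# An Almost Linear Time Algorithm for Exact Bayesian Inference of Planar Autologistic Models with Nonzero Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard Bayesian algorithms for autologistic models replace the normalizing constant by repeated simulation of all $N$ sites. We show that simulation can be avoided on every planar graph, provided the interaction is attractive and the field is bounded away from zero. The log normalizing constant can then be computed deterministically, with error $\varepsilon$, in $N^{1+o(1)}\varepsilon^{-o(1)}$ operations. No condition is placed on the degrees, the growth of neighborhoods, the interaction strength or spatial mixing.

For data whose likelihood rules out fields near zero, we obtain exact independent posterior draws. Each costs $O(\log^3N)$ expected real-number operations, after a setup of cost $N^{1+o(1)}$. The results extend to graphs with an excluded minor, after polynomial-time preprocessing of the graph.

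The cost of $b\ge\log N$ binary digits is $N\exp\{O(b^{2/3}\log b)\}$. Under the exponential time hypothesis, the exponent $2/3$ is optimal for our general theorem, which allows site-dependent parameters and some nonplanar graphs.

## The problem

Let $G=(V,E)$ be the neighborhood graph of $N\ge4$ regions. The autologistic model for $x\in\{-1,1\}^V$ is

$$f(x|\theta)=\exp\{\theta\cdot T(x)-\psi(\theta)\},\qquad T(x)=\Big(\sum_{v\in V}x_v,\ \sum_{uv\in E}x_ux_v\Big),\tag{1}$$

where $\theta=(\alpha,\beta)$ and $\psi=\log Z$ is the log normalizing constant. Following Liang (2011), we use the uniform prior on $\Theta=[-1,1]\times[0,1]$. Write $L(\theta)=\log f(x|\theta)$.

If $\psi$ had a closed form, one would read the data once, and further posterior draws would be almost free. We prove that nearly the same is possible without a closed form. Fix $\delta\in(0,1)$ and let $G$ be any planar graph.

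- For $|\alpha|\ge\delta$ and $\beta\ge0$, the value $\psi(\theta)$ can be computed within $\varepsilon$ in $N^{1+o(1)}\varepsilon^{-o(1)}$ operations (Theorem 2).
- Call the data **$\delta$-separated** if $L(\theta)\le\max_\Theta L-N^{3/4}$ for all $\theta\in\Theta$ with $|\alpha|\le\delta$. For such data, $n$ exact independent posterior draws cost $N^{1+o(1)}+O(n\log^3N)$ expected operations (Theorem 3).
- Data generated with $|\alpha|\ge2\delta$ are $\delta$-separated with probability $1-e^{-\Omega(N)}$, provided $\Omega(N)$ edges join vertices of bounded degree (Theorem 4).

An operation is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$ or $\log$, or a uniform random draw. Bit complexity is addressed after Theorem 2.

## Auxiliary Variable Approach

The exchange algorithm cancels $Z$ by a perfect simulation from (1) at each iteration. Liang's AMCMH algorithm instead estimates ratios of $Z$ from all the auxiliary samples accumulated in the run. Each auxiliary sample costs at least $N$ operations, and the output is a dependent chain.

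We keep Liang's aim of reusing past work on $Z$, but store deterministic approximations with known error bounds.

*Møller, J., Pettitt, A.N., Reeves, R. and Berthelsen, K.K. (2006). Biometrika, 93, 451–458.*
*Murray, I., Ghahramani, Z. and MacKay, D.J.C. (2006). MCMC for doubly-intractable distributions. UAI.*
*Liang, F. (2011). An adaptive Monte Carlo Metropolis-Hastings algorithm for Bayesian inference of spatial autologistic models. Talk.*

## Approximate Counting Approach

Jerrum and Sinclair approximate $Z$ in randomized polynomial time on any graph when $\beta\ge0$. Anand et al. discuss the quadratic barrier faced by annealing methods. They obtain time $\tilde O((N/\varepsilon)^{2-c})$ on planar graphs, assuming both quadratic growth and strong spatial mixing. Guo and Zhang study polynomial-time approximability of spin systems on planar graphs.

*Jerrum, M. and Sinclair, A. (1993). SIAM J. Comput., 22, 1087–1116.*
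*Anand, K., Feng, W., Freifeld, G., Guo, H. and Wang, J. (2025). Approximate counting for spin systems in sub-quadratic time. arXiv:2306.14867.*
*Guo, H. and Zhang, X. (2026). Approximating spin systems on planar graphs. arXiv:2608.06172.*

## Taylor Series Approach

Barvinok's method truncates a series for $\log Z$ in a zero-free region after $k=O(\log(N/\varepsilon))$ terms. Patel and Regts compute these terms in time $N\Delta^{O(k)}$, where $\Delta$ is the maximum degree. Liu, Sinclair and Srivastava combine this with the Lee–Yang theorem to treat (1) for $\alpha\ne0$. Their running time is a polynomial whose degree grows with $\Delta$ and $1/|\alpha|$. Yin and Zhang develop deterministic counting beyond bounded degree.

We use the same truncation. Our contribution is the computation of the terms.

*Barvinok, A. (2016). Combinatorics and Complexity of Partition Functions. Springer.*
*Patel, V. and Regts, G. (2017). SIAM J. Comput., 46, 1893–1919.*
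*Liu, J., Sinclair, A. and Srivastava, P. (2019). J. Stat. Phys., 174, 287–315.*
*Yin, Y. and Zhang, X. (2026). Deterministic approximate counting beyond bounded degree. arXiv:2611.41741.*

## Counting Small Patterns

The $k$th term is a weighted count of sets of $k$ vertices. For lattice models, subexponential computation of such terms has been studied through corner transfer matrices, and recently for high-temperature Ising series.

The closest combinatorial result is due to Nederlof. He counts patterns such as independent $k$-sets in planar graphs in time $2^{\tilde O(\sqrt k)}N^{O(1)}$. We share his use of Baker's layering and of separators that contain few vertices of the pattern. Our exponent in $k$ is larger, but our bound is linear in $N$ for $k\ge\log_2N$, which is what Theorem 2 requires. It also holds beyond planar graphs.

*Chan, Y.-B. (2011). Series expansions from the corner transfer matrix renormalization group method: the hard squares model. arXiv:1107.1677.*
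*Computing high-temperature series for Ising models in subexponential bit time and sublinear working space. arXiv:2612.46429.*
*Nederlof, J. (2020). Detecting and counting small patterns in planar graphs in subexponential parameterized time. STOC.*
*Baker, B.S. (1994). J. ACM, 41, 153–180.*

## ASR: Algorithm Setting

We call our sampler the adaptive series rejection (ASR) algorithm. By decreasing $\delta$, we may assume that $1/\delta$ is an integer.

- $\Theta_\delta=\{\theta\in\Theta:|\alpha|\ge\delta\}$. The rest of $\Theta$ is called the *strip*.
- $\partial S$ is the set of edges with exactly one end in $S\subseteq V$.
- $P(t)=\sum_{S\subseteq V}t^{|S|}e^{-2\beta|\partial S|}$, and $\log P(t)=\sum_{j\ge1}c_j(\beta)t^j$ near $t=0$.
- For a square $J$, $\gamma(J)$ is the sum of $\psi$ over its four corners minus four times the value at its center.

Taking $S$ to be the set of spins opposed to the field gives

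$$\psi(\alpha,\beta)=|\alpha|N+\beta|E|+\log P(e^{-2|\alpha|}).\tag{2}$$

## ASR: Algorithm

1. Compute local polynomial approximations to $c_1,\dots,c_k$, with $k=O(\log N)$. Through (2), these give a function $\hat\psi$ with $|\hat\psi-\psi|\le N^{-2}$ on $\Theta_\delta$ (Lemma 2).
2. Tile $\Theta_\delta$ by squares of side $\delta$. Repeatedly split into four any square for which $\gamma$, evaluated with $\hat\psi$, exceeds 1. On each final square $J$, let $\psi_J$ be the affine function that agrees with $\hat\psi$ at three corners.
3. Set $\bar L(\theta)=\theta\cdot T(x)-\psi_J(\theta)+4$ on $J$. On the strip, set $\bar L=\sup_{\Theta_\delta}\bar L-N^{3/4}$.

## ASR: Algorithm (continued)

Repeat the following steps independently.

4. Draw $\theta$ from the density proportional to $e^{\bar L}$ on $\Theta$, and draw $U$ uniformly from $(0,1)$.
5. Output $\theta$ if $\log U+\bar L(\theta)\le L(\theta)$. Decide this inequality as follows.
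   - On $\Theta_\delta$, first use $\hat\psi$. While the error bound leaves the answer undetermined, recompute $\psi(\theta)$ by Theorem 2 with error $2^{-j}N^{-2}$, for $j=1,2,\dots$.
   - On the strip, compute $\psi(\theta)$ exactly.

Refining a value only until a comparison is settled is the classical series method.

*Devroye, L. (1986). Non-Uniform Random Variate Generation. Springer.*

## Assumptions

Let $w$ be a fixed positive integer. Implicit constants may depend on $w$.

**(A1)** $G$ comes with a map $\ell:V\to\mathbb Z$ such that $|\ell(u)-\ell(v)|\le1$ on every edge. The sets $\ell^{-1}(j)$ are called layers. Any $m$ consecutive layers induce a graph of treewidth at most $wm$.

**(A2)** There do not exist $w$ vertices and $w$ disjoint connected vertex sets avoiding them such that each of the vertices has a neighbor in each of the sets.

Both conditions pass to subgraphs. Condition (A2) holds if $G$ has no $K_{w,w}$ minor, and also if all degrees are less than $w$.

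**Every planar graph satisfies both conditions with $w=4$.** In each component, let $\ell$ be the distance from a root, found by breadth-first search. Given $m$ consecutive layers, contract the earlier layers and delete the later ones. The result is planar with radius at most $m$, so its treewidth is at most $3m+1$ (Robertson and Seymour). Planar graphs have no $K_{4,4}$ minor.

Under (A1), every clique lies in two consecutive layers. Hence a subgraph with $n$ vertices has $O(n)$ cliques, each of bounded size. In particular, $|E|=O(N)$, so $\psi$ and $L$ are $O(N)$-Lipschitz.

We use two known facts about a graph with $n$ vertices and treewidth at most $\tau$.

**(T1)** A tree decomposition of width $O(\tau^2)$ can be found in time $\tau^{O(1)}n\log n$ (Fomin et al.). Deleting a suitable bag leaves components with at most $n/2$ vertices each.

**(T2)** A tree decomposition of width $2\tau+1$ can be found in time $2^{O(\tau)}n$ (Korhonen). Standard dynamic programming then sums a product of clique weights over all vertex subsets in $2^{O(\tau)}n$ ring operations. Any vertices may be forced into or out of the subset.

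*Robertson, N. and Seymour, P.D. (1984). Graph minors III. J. Combin. Theory B, 36, 49–64.*
*Fomin, F.V., Lokshtanov, D., Saurabh, S., Pilipczuk, M. and Wrochna, M. (2018). ACM Trans. Algorithms, 14(3).*
*Korhonen, T. (2021). A single-exponential time 2-approximation algorithm for treewidth. FOCS.*

## A Tree of Disjoint Parts

Consider a partition of the vertices into possibly empty parts $Q_p$, indexed by the nodes of a rooted tree. Let $C_p$ be the union of the parts at and below $p$. Let $B_p$ be the set of vertices outside $C_p$ that have a neighbor in $C_p$.

The next lemma arranges that almost all of $B_p$ lies in the parent's part. It is a shallow, quickly computable variant of the quasi-tree-partitions of Liu and Wood.

**Lemma 1.** Suppose a connected graph with $n$ vertices satisfies (A2) and has treewidth at most $wk$, where $k\ge\max(2,\log_2n)$. In time $nk^{O(1)}$ one can find such a partition, with depth $O(k)$ and parts of size $k^{O(1)}$, that has the following properties.

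(i) If $q$ is a child of $p$, then $B_q\subseteq Q_p\cup B_p$ and $|B_q\setminus Q_p|<w$.

(ii) Every node $p$ has one of two types. An *ordinary node* has $k^{O(1)}$ children. A *product node* has $Q_p=\emptyset$, $|B_p|<w$, and $B_q=B_p$ for each child $q$.

*Proof.* Start with the whole vertex set. From the current connected set, remove a nonempty separator of size $O(k^2)$ given by (T1). Make the remaining components its children, and recurse. This preliminary tree has depth $O(k)$. Its sets $C_p$ are connected. Each $B_p$ lies in the union of the separators above $p$, so $|B_p|=O(k^3)$.

Now merge nodes, starting at the root. The current node $p$ absorbs every descendant $q$ with $|B_q\setminus C_p|\ge w$. The set $B_q\setminus C_p$ is contained in $B_p$ and shrinks as $q$ moves down. So $p$ and the absorbed nodes form a subtree. Let $Q_p$ be the union of their separators. The highest unabsorbed descendants become the children of $p$, and we repeat at each of them. This gives (i).

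At any one depth of the preliminary tree, the sets $C_q$ are disjoint and connected. By (A2), a given $w$-subset of $B_p$ lies in fewer than $w$ of the corresponding sets $B_q$. Thus $p$ absorbs $O(k|B_p|^w)$ nodes, and $|Q_p|=k^{O(1)}$.

The same argument, applied to the $w$-subsets of $Q_p\cup B_p$, shows that $p$ has $k^{O(1)}$ children with $|B_q|\ge w$. Group the other children by the set $B_q$, and insert a product node above each group. There are $k^{O(1)}$ groups. This gives (ii) and preserves (i).

Each vertex belongs to $O(k)$ sets $C_p$, so the construction takes time $nk^{O(1)}$. ∎

*Liu, C.-H. and Wood, D.R. (2024). Quasi-tree-partitions of graphs. Preprint.*

## Computation of the Series

Give each nonempty clique $K$ of $G$ a weight $g_K$ in a commutative $\mathbb Q$-algebra $R$, and put

$$P_G(t)=\sum_{S\subseteq V}t^{|S|}\prod_{K\subseteq S}g_K.\tag{3}$$

The polynomial $P$ in (2) is the case $g_v=e^{-2\beta\deg v}$ and $g_{uv}=e^{4\beta}$, with all other weights equal to 1.

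**Theorem 1.** Assume (A1) and (A2), and let $k\ge\log_2N$. The coefficients of $P_G$ and $\log P_G$ through degree $k$ can be computed deterministically in $Nk^{O(k^{2/3})}$ operations, where an operation in $R$ counts as one.

*Proof.* Either list of coefficients determines the other in $O(k^2)$ operations.

**Step 1: reduction to $k$ layers.** Temporarily use a separate variable $t_j$ for each layer. The coefficient of a monomial in $\log P_G$ does not change when the variables absent from it are set to zero. Setting $t_j=0$ factors $P_G$ into a polynomial in the lower layers and one in the higher layers. So every monomial of $\log P_G$ involves an interval of layers. Writing $G[i,j]$ for the graph on layers $i,\dots,j$, we get

$$\log P_G\equiv\sum_j\big(\log P_{G[j,j+k-1]}-\log P_{G[j+1,j+k-1]}\big)\pmod{t^{k+1}},$$

where $j$ runs over the nonempty layers. Each vertex occurs in at most $2k$ of these graphs.

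It therefore suffices to treat a connected component $G'$ of one of them, with $n$ vertices, in $nk^{O(k^{2/3})}$ operations. Apply Lemma 1 to $G'$.

**Step 2: the tables.** Put $a=\lceil k^{1/3}\rceil$ and $r=\lceil k^{2/3}\rceil$, so that $ar\ge k$. For $i=1,\dots,r$, let $X_i$ be the set of vertices with $\ell(v)\equiv i\pmod r$. By (A1), $G'-X_i$ has treewidth at most $wr$.

Introduce variables $y_1,\dots,y_r$ and write $y^S=\prod_iy_i^{|S\cap X_i|}$. Throughout, discard monomials of total degree greater than $k$ in these variables. For each node $p$ and each $\sigma\subseteq B_p$ with $|\sigma|\le a+w$, define

$$F_p(\sigma)=\sum_{S\subseteq C_p}y^S\prod_{\substack{K\subseteq S\cup\sigma\\K\cap S\ne\emptyset}}g_K.\tag{4}$$

There are $k^{O(a)}$ entries per node. At the root, setting every $y_i=t$ in $F_p(\emptyset)$ gives $P_{G'}$ through degree $k$.

We fill the tables from the leaves upward. At a product node, $F_p(\sigma)$ is the product of the entries of its children.

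Let $p$ be ordinary. Every monomial of degree at most $k$ has degree at most $a$ in some $y_i$. It is therefore enough to compute, for each fixed $i$ and $\sigma$, the coefficients of $F_p(\sigma)$ whose degree in $y_i$ is at most $a$.

**Step 3: the record of a set.** Given $S\subseteq C_p$, put $Y=S\cap X_i$ and explore the tree as follows. Declare $p$ *open*. For each open node $q$, visit every child $z$ with $C_z\cap Y\ne\emptyset$. Declare $z$ open if it is ordinary and $|S\cap Q_q|>a$. Otherwise declare it *closed*.

The *record* of $S$ consists of:

- the visited subtree, with its open and closed labels;
- the number $n_q=|S\cap Q_q|$ for each open $q$;
- the set $Y_0$ of vertices of $Y$ that lie in the parts of open nodes;
- the set $\sigma_z=(S\cup\sigma)\cap B_z$ for each closed $z$.

A closed node is either a product node or has a parent $q$ with $n_q\le a$. In both cases, Lemma 1 gives $|\sigma_z|\le a+w$.

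Suppose that $|S|\le k$ and $|Y|\le a$. We count the visited nodes.

- The closed nodes have disjoint sets $C_z$, each meeting $Y$. There are at most $a$ of them.
- The parts are disjoint, so at most $k/a\le r$ open nodes have $n_q>a$.
- An open node with $n_q\le a$ has no open node below it. If $p$ is such a node, it is the only open one. Otherwise these nodes have disjoint sets $C_q$, each meeting $Y$. In either case there are at most $a$ of them.

Call a candidate record *admissible* if it satisfies the following conditions.

- Its nodes form a subtree rooted at the open node $p$. There are at most $r+2a$ nodes. At most $a$ are closed, and the closed nodes are leaves.
- Its labels follow the exploration rule for its numbers $n_q\le k$.
- $Y_0$ consists of at most $a$ vertices of $X_i$ in the open parts, and it meets $Q_q$ for every open leaf $q\ne p$.
- Each $\sigma_z$ is a subset of $B_z$ of size at most $a+w$.

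Every $S$ with $|S|\le k$ and $|Y|\le a$ has an admissible record. Open nodes have $k^{O(1)}$ children, and all parts and boundaries have size $k^{O(1)}$. So the admissible records can be listed in time $k^{O(r+a^2)}=k^{O(r)}$.

**Step 4: the sum over one record.** Fix an admissible record, and put $D=C_p\setminus\bigcup_{z\text{ closed}}C_z$. A set $S\subseteq C_p$ has this record if and only if both of the following hold:

(a) $S\cap D\cap X_i=Y_0$; $|S\cap Q_q|=n_q$ for each open $q$; and $(S\cup\sigma)\cap B_z=\sigma_z$ for each closed $z$.

(b) $S\cap C_z\cap X_i\ne\emptyset$ for each closed $z$.

Necessity follows from the exploration rule. Conversely, under (a) and (b), a child $z$ of an open node has $C_z\cap Y\neq\emptyset$ exactly when it belongs to the listed subtree. The exploration therefore reproduces the record.

By Lemma 1(i), the boundary of a closed node lies in the union of $B_p$ and the open parts. Hence (a) involves only $S\cap D$. Moreover, a clique that meets a closed set $C_z$ lies in $C_z\cup B_z$ and meets no other closed set. The contribution of the record to (4) thus factors as

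$$\Xi\cdot\prod_{z\text{ closed}}\Big(F_z(\sigma_z)-F_z(\sigma_z)\big|_{y_i=0}\Big),\tag{5}$$

where $\Xi$ is the sum of the terms of (4) over the sets $S\subseteq D$ that satisfy (a). The subtraction enforces (b), and the entries $F_z(\sigma_z)$ are already known.

To compute $\Xi$, attach a further variable $u_q$ to the vertices of each open part, and extract the coefficient of $\prod_qu_q^{n_q}$. The other requirements in (a) only force individual vertices into or out of $S$. If they conflict with each other or with $\sigma$, then $\Xi=0$.

In particular, every vertex of $D\cap X_i$ is fixed. After absorbing the fixed vertices into the clique weights, we are left with a sum on a subgraph of $G'-X_i$. By (T2), it takes $|C_p|k^{O(r)}$ operations on polynomials in $O(r)$ variables, truncated at degree $k$ in each. Each such operation costs $k^{O(r)}$ operations in $R$.

Finally, add (5) over all admissible records. Every set with $|S|\le k$ and $|S\cap X_i|\le a$ is counted exactly once. Other sets do not affect the coefficients sought. The total cost is

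$$\sum_p|C_p|\,k^{O(r)}=nk^{O(r)},$$

because the tree has depth $O(k)$. ∎

## Approximation of the Normalizing Constant

We allow site-dependent parameters here, with $Z=\sum_x\exp\{\sum_v\alpha_vx_v+\sum_{uv\in E}\beta_{uv}x_ux_v\}$.

**Theorem 2.** Assume (A1) and (A2), and let $\delta,\varepsilon\in(0,1]$. Suppose that all $\beta_e\ge0$, and that either all $\alpha_v\ge\delta$ or all $\alpha_v\le-\delta$. Then $\log Z$ can be computed deterministically, with error at most $\varepsilon$, in

$$Nk^{O(k^{2/3})}\ \text{operations},\qquad k=\Big\lceil\delta^{-1}\log_2\frac N{\delta\varepsilon}\Big\rceil.$$

For fixed $\delta$, this is $N^{1+o(1)}\varepsilon^{-o(1)}$.

*Proof.* By symmetry, take the fields to be positive. In (3), set

$$g_v=e^{-2(\alpha_v-\delta)}\prod_{e\ni v}e^{-2\beta_e},\qquad g_e=e^{4\beta_e},$$

with all other weights equal to 1. Then $Z=e^{\sum\alpha_v+\sum\beta_e}P_G(e^{-2\delta})$.

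The Lee–Yang theorem states that $\sum_S\prod_{v\in S}z_v\prod_{e\in\partial S}s_e\ne0$ whenever all $|z_v|<1$ and all $s_e\in[0,1]$. So $P_G$ has no zero in the open unit disc. Factoring $P_G$ shows that the $j$th coefficient of $\log P_G$ has modulus at most $N/j$. Truncation after degree $k$ at $t=e^{-2\delta}$ therefore has error at most

$$\frac{Ne^{-2\delta k}}{e^{2\delta}-1}\le\varepsilon.$$

Theorem 1 supplies the coefficients. ∎

For bounded $\beta_e$, the same bound holds for bit operations. The coefficient of $t^j$ in $P_G$ is then a sum of at most $N^j$ products of $O(j)$ bounded weights. Rounding the weights to $k^{O(1)}$ bits is therefore sufficient, and every intermediate number is a rational with $k^{O(1)}$ bits.

*Lee, T.D. and Yang, C.N. (1952). Phys. Rev., 87, 410–419.*

## Construction of the Envelope

We return to model (1) and assume (A1) and (A2). Constants may now depend on $\delta$. Put

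$$N^*=N\exp\{C(\log N)^{2/3}\log\log N\}=N^{1+o(1)},$$

with $C$ a sufficiently large constant.

**Lemma 2.** In $O(N^*)$ operations one can construct $\hat\psi$ with $|\hat\psi-\psi|\le N^{-2}$ on $\Theta_\delta$. Each evaluation of $\hat\psi$ costs $O(\log^3N)$ operations.

*Proof.* As in Theorem 2, truncating (2) at a suitable $k=O(\log N)$ has error at most $N^{-2}/2$ throughout $\Theta_\delta$. It remains to approximate the entire functions $c_1(\beta),\dots,c_k(\beta)$.

If $\operatorname{Re}\beta\ge-1/N$, then $|e^{-2\beta|\partial S|}|=O(1)$, since $|E|=O(N)$. Hence $|P(t)-1|\le1/2$ for $|t|\le1/(C_1N)$, with $C_1$ constant. Cauchy's estimate gives $|c_j(\beta)|\le(C_1N)^j$ on this half-plane.

Let $\beta_i=(2^i-1)/N$ for $i\ge0$. The disc of radius $2^i/N$ about $\beta_i$ lies in the half-plane. The first $O(\log N)$ intervals $|\beta-\beta_i|\le2^{i-1}/N$ cover $[0,1]$. On each of them, the Taylor polynomial of $c_j$ of degree $M$ has error at most $(C_1N)^j2^{-M}$. So $M=O(\log^2N)$ suffices.

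Theorem 1 computes these Taylor polynomials when we take $R=\mathbb R[u]/(u^{M+1})$ and $\beta=\beta_i+u$. An evaluation then costs $O(kM)$ operations. ∎

**Lemma 3.** Step 2 of ASR creates $O(N\log N)$ squares. On every final square $J$, we have $|\psi-\psi_J|\le4$.

*Proof.* Consider a square of side $h$, and take second differences of $\psi$ with step $h/2$. Then $\gamma(J)$ is the sum of the second differences along the top and bottom edges, plus twice that along the vertical midline. For a convex function $\phi$,

$$0\le\phi(u)+\phi(u+h)-2\phi(u+h/2)\le\tfrac h2\{\phi'(u+h)-\phi'(u)\}.$$

Along one line these bounds telescope to $O(hN)$, and there are $O(1/h)$ lines. Thus $\sum_J\gamma(J)=O(N)$, where the sum is over all grid squares of side $h$.

The error in evaluating $\gamma$ is at most $8N^{-2}\le1/2$. So a square that is split has $\gamma(J)>1/2$, and only $O(N)$ squares of each size are split. Also $\gamma(J)=O(hN)$, so splitting stops after $O(\log N)$ levels.

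On a final square, $\gamma(J)\le3/2$. Subtract the tangent plane of $\psi$ at the center from both $\psi$ and $\psi_J$. By convexity, the first remainder lies in $[0,\gamma(J)]$. The second is affine and lies in $[-N^{-2},\gamma(J)+N^{-2}]$ at three corners. It follows that

$$|\psi-\psi_J|\le2\gamma(J)+3N^{-2}\le4.\qquad∎$$

## Exactness and Cost of the ASR Algorithm

**Theorem 3.** Fix $\delta\in(0,1)$. Let $G$ be planar, or more generally let it satisfy (A1) and (A2). If the data are $\delta$-separated, then:

(i) The outputs of ASR are independent and have exactly the posterior distribution on $\Theta$.

(ii) The setup takes $O(N^*)$ operations. Each output then takes $O(\log^3N)$ expected operations.

*Proof.* By Lemma 3, $L\le\bar L\le L+8$ on $\Theta_\delta$. Separation implies that $L$ attains its maximum in $\Theta_\delta$, and that $L\le\bar L$ on the strip as well. Step 5 ends almost surely, because a tie has probability zero. Steps 4 and 5 are therefore ordinary rejection sampling, which proves (i).

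The cost of the setup follows from Lemmas 2 and 3. Step 4 chooses a square or the strip by binary search in a table of cumulative masses, and then draws two coordinates by inversion. This takes $O(\log N)$ operations.

Since $L$ is $O(N)$-Lipschitz, $\int_\Theta e^L\ge cN^{-2}e^{\max L}$ for a constant $c>0$. Consequently,

$$\int_{\rm strip}e^{\bar L}\le O\big(N^2e^{-N^{3/4}}\big)\int_\Theta e^L,\qquad\int_{\Theta_\delta}e^{\bar L}\le e^8\int_\Theta e^L.$$

So the acceptance probability is bounded below by a positive constant, and a proposal falls in the strip with probability $O(N^2e^{-N^{3/4}})$. In that event, Theorem 1 with $k=N$ gives $\psi$ exactly at cost $\exp\{O(N^{2/3}\log N)\}$. This contributes $O(1)$ to the expected cost of a trial.

On $\Theta_\delta$, put $\varepsilon_j=2^{-j}N^{-2}$. The density of $\log U$ is at most 1, so the $j$th recomputation is needed with probability at most $2\varepsilon_{j-1}$. By Theorem 2 it costs $O(N(N/\varepsilon_j)^{1/4})$. The expected cost of all recomputations is therefore

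$$O\Big(\sum_{j\ge1}N^{5/4}\varepsilon_j^{3/4}\Big)=O(N^{-1/4}).$$

A trial thus costs $O(\log^3N)$ in expectation, and Wald's identity gives (ii). ∎

## Spatial Autologistic Data

The next condition holds, for example, on every graph of bounded degree without isolated vertices. It also allows some vertices to have arbitrarily large degree.

**Theorem 4.** Fix $\delta,\eta>0$ and $\Delta$. Suppose that $|E|=O(N)$, and that at least $\eta N$ edges have both ends of degree at most $\Delta$. Let $x$ be drawn from (1) at $\theta^*\in\Theta$, with $|\alpha^*|\ge2\delta$. For all large $N$, the data are $\delta$-separated with probability at least $1-e^{-cN}$, where $c>0$ is a constant.

*Proof.* From the ends of these edges, choose greedily an independent set $I$ of size $\Omega(N)$. Let $s_v$ be the sum of the spins adjacent to $v$. The spins in $I$ are independent given all the others. So for $\theta\in\Theta$ and a unit vector $h$,

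$$\operatorname{Var}_\theta(h\cdot T)\ge\sum_{v\in I}E_\theta\big[(h_1+h_2s_v)^2\operatorname{Var}_\theta(x_v|s_v)\big].$$

At a vertex of degree at most $\Delta$, both spin values have conditional probability bounded away from zero. Each $v\in I$ is such a vertex and has such a neighbor. Given all spins except that neighbor, $s_v$ takes two values in $[-\Delta,\Delta]$ that differ by 2, each with probability bounded below. Every summand is therefore at least a positive constant. Hence $\nabla^2\psi\succeq c_1N\,\mathrm{Id}$ on $\Theta$, with $c_1>0$.

For $\theta\in\Theta$ with $|\alpha|\le\delta$, it follows that

$$E_{\theta^*}e^{\{L(\theta)-L(\theta^*)\}/2}=\exp\Big\{\psi\Big(\frac{\theta+\theta^*}2\Big)-\frac{\psi(\theta)+\psi(\theta^*)}2\Big\}\le e^{-c_1\delta^2N/8}.$$

By Markov's inequality, $L(\theta)\le L(\theta^*)-c_1\delta^2N/8$ except with probability $e^{-c_1\delta^2N/16}$. Take a union bound over a grid of mesh $1/N$, and use the Lipschitz bound between grid points. ∎

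## Graphs with an Excluded Minor

**Theorem 5.** Fix a graph $\Gamma$. Theorems 1–3 hold for graphs with no $\Gamma$ minor, in place of (A1) and (A2), after a polynomial-time computation that depends only on $G$.

*Proof.* The *torso* of a bag in a tree decomposition is the graph on that bag in which every intersection with an adjacent bag is made a clique. We use the following form of the Robertson–Seymour structure theorem.

There is $w=w(\Gamma)$ such that one can find, in polynomial time, a tree decomposition with these properties:

- Adjacent bags share at most $w$ vertices.
- After deleting at most $w$ specified *apex* vertices, each torso has a layering as in (A1) and has no $K_w$ minor.

The algorithm is due to Demaine et al., the layering to Dujmović et al., and the bound on clique minors to Joret and Wood. Having no $K_w$ minor implies (A2). Contracting nested adjacent bags leaves at most $N$ bags, of total size $O(N)$.

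Root the decomposition. For a bag $p$, let $B_p$ now denote its intersection with its parent, and let $C_p$ consist of the other vertices in bags at or below $p$. For every $\sigma\subseteq B_p$, define $F_p(\sigma)$ by (4), with $t^{|S|}$ in place of $y^S$. Its constant term is 1, so it is a unit of $R'=R[t]/(t^{k+1})$.

To compute $F_p(\sigma)$, enumerate the at most $2^w$ choices for the apex vertices. The table of each child is then a unit-valued function on the subsets of a clique of the remaining torso. By multiplicative Möbius inversion, it equals a constant times a product of weights of subcliques.

The remaining sum over the bag therefore has the form (3), over $R'$ and with a new variable in place of $t$. Compute it by Theorem 1, and set the new variable equal to $t$. Summing the costs over the bags proves Theorem 1 for $G$.

The proofs of Theorems 2 and 3 use only Theorem 1 and the bound $|E|=O(N)$, which also holds here. ∎

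*Robertson, N. and Seymour, P.D. (2003). Graph minors XVI. J. Combin. Theory B, 89, 43–76.*
*Demaine, E.D., Hajiaghayi, M. and Kawarabayashi, K. (2005). Algorithmic graph minor theory. FOCS.*
*Dujmović, V., Morin, P. and Wood, D.R. (2017). J. Combin. Theory B, 127, 111–147.*
*Joret, G. and Wood, D.R. (2013). J. Combin. Theory B, 103, 61–74.*

## Lower Bounds

In positive 1-in-3 SAT, each of $m$ clauses lists three variables, exactly one of which must be true. The exponential time hypothesis (ETH) excludes a deterministic $2^{o(m)}$ algorithm for this problem. This follows from the sparsification lemma and the standard linear-size reduction from 3-SAT.

**Theorem 6.** Assume ETH. Consider computing $\log Z$ within $2^{-b}$ on graphs of maximum degree 8, with bounded site-dependent parameters $\alpha_v\ge1$ and $\beta_e\ge0$.

(i) No deterministic algorithm takes $N^{O(1)}2^{o(b^{2/3})}$ bit operations, even when (A1) and (A2) hold with $w=9$.

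(ii) Without (A1), no deterministic algorithm takes $N^{O(1)}2^{o(b)}$ bit operations.

*Proof.* **Step 1: from digits to counts.** Consider a homogeneous linear system in $N$ unknowns with values in $\{0,1\}$ and coefficients in $\{0,\pm1\}$. Suppose each equation has boundedly many unknowns, and each unknown occurs in boundedly many equations. Join two unknowns if they share an equation.

We claim that $(k+\log N)^{O(1)}$ evaluations of $\log Z$ on this graph, with $b=O(k+\log N)$, decide whether there is a nonzero solution with at most $k$ ones.

Identify an assignment with its set $S$ of ones. Expand the sum of the squares of the linear forms as $\Pi_+(S)-\Pi_-(S)$, collecting positive and negative terms separately. For $z_+,z_-\in[1,2]$, the polynomial

$$P_G(t)=\sum_St^{|S|}z_+^{\Pi_+(S)}z_-^{\Pi_-(S)}$$

has the form (3), with bounded weights $g_v,g_e\ge1$. Up to an explicit factor, it equals $Z$ for the parameters

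$$e^{4\beta_e}=g_e,\qquad e^{-2\alpha_v}=t\,g_v\prod_{e\ni v}e^{2\beta_e}.$$

Choose a constant $\rho>0$ such that always $\rho g_v\prod_{e\ni v}e^{2\beta_e}\le1$. By the Lee–Yang theorem, the coefficients $c_j$ of $\log P_G$ satisfy $|c_j|\le N\rho^{-j}$. Put $t=\rho s/100$ with $s\in[1,2]$. Then the parameters are bounded and $\alpha_v\ge1$. Truncation at degree $M$ has error at most $N50^{-M}$.

By Lagrange's formula, interpolation at $M+1$ equally spaced points of $[1,2]$ turns errors of size $\varepsilon$ in the values into errors of at most $(6e)^M\varepsilon$ in the coefficients. So evaluations within $50^{-M}$ determine $c_j$ within $2N2^{-M}(100/\rho)^j$. Taking $M=O(k+\log N)$, we can make this smaller than $C^{-k}$ for all $j\le k$, for any prescribed constant $C$.

For $j\le k$, the quantity $jc_j$ is a polynomial in $z_+,z_-$ of degree $O(k)$ with integer coefficients. A second interpolation, followed by rounding, recovers it exactly. We then obtain the coefficients of $P_G$ through degree $k$. These give the number of sets of each size with $\Pi_+=\Pi_-$, which proves the claim.

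**Step 2: proof of (ii).** Use one unknown for each occurrence of a variable, and equate successive occurrences. For clause $j$, add an unknown $y_j$ equal to the sum of its three occurrences, and require $y_j=y_{j+1}$. A nonzero solution exists exactly when the formula is satisfiable. Here $k=N=4m$, so $b=O(m)$.

**Step 3: proof of (i).** Choose $d=O(\sqrt m)$ and, after padding, divide the variables into $d$ groups of size $d$. For group $i$, take a complete binary tree $\mathcal T_i$ whose leaves are the $2^d$ assignments $\omega$ of that group.

There are $d+m$ layers. Layer $j$ contains an unknown $y_j$ and an unknown $\xi_{i,\omega,j}$ for every leaf of every tree. Impose

$$y_j=y_{j+1},\qquad\xi_{i,\omega,j}=\xi_{i,\omega,j+1}.$$

A *reading* of a set $\Omega$ of leaves of $\mathcal T_i$ in layer $j$ is a fresh copy of the internal nodes of $\mathcal T_i$. Each copied node is an unknown equal to the sum of its children. A leaf $\omega$ contributes $\xi_{i,\omega,j}$ if $\omega\in\Omega$, and zero otherwise.

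Layer $i\le d$ has one reading, of all leaves of $\mathcal T_i$. Each later layer represents a clause and has three readings, one for each of its variables. Such a reading uses the leaves at which that variable is true. In every layer, require $y_j$ to equal the sum of the roots of its readings.

If the common value of the $y_j$ is 0, all unknowns vanish. If it is 1, the first $d$ layers select one assignment from each group, and the other layers check the clauses. So nonzero solutions correspond to satisfying assignments. Each has $O(d)$ ones per layer, and we may take $k=O(d^3)$.

The graph has $N=2^{O(d)}$ vertices and maximum degree at most 8, so (A2) holds with $w=9$. To check (A1), join the roots of the trees $\mathcal T_i$ to a new central node. Give each node of $\mathcal T_i$ the bag of all unknowns that represent it or its children. Give the center all $y_j$ and all roots of readings. This is a tree decomposition in which every bag has at most 9 vertices of each layer.

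By Step 1, $b=O(d^3)$ suffices. An algorithm as in (i) would decide satisfiability in time $2^{O(d)+o(d^2)}=2^{o(m)}$, contradicting ETH. ∎

*Impagliazzo, R., Paturi, R. and Zane, F. (2001). J. Comput. Syst. Sci., 63, 512–530.*
*Schaefer, T.J. (1978). The complexity of satisfiability problems. STOC.*

## Discussion

- On planar graphs and for separated data, the intractable constant costs a factor $N^{o(1)}$ in the setup and $O(\log^3N)$ operations per exact draw. Strong dependence is no obstacle. The parameter range includes Liang's estimate $(-0.30,0.12)$ for the cancer mortality data, and the setting $(0.5,0.5)$ for which his table reports no result for the exchange algorithm.

- Under ETH, Theorems 5 and 6 give a dichotomy for attractive models with bounded site-dependent parameters and fields of one sign bounded away from zero. On a minor-closed class, deterministic time $N^{O(1)}\varepsilon^{-o(1)}$ is attainable exactly when the class omits some graph.

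- Theorem 1 does not use attraction. It can be combined with other zero-free regions for polynomials of the form (3), such as the independence polynomial.

- The results do not cover $\alpha=0$ or fields of mixed sign. The graphs used in Theorem 6(i) need not be planar, and Nederlof's theorem suggests that the exponent $1/2$ may be attainable in the planar case.

- The bounds are asymptotic and the constants are large. We make no claim that ASR, as written, is faster than AMCMH on maps of a few thousand regions.
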